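# Proving the Probing Bound by Completing a Square

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the error transformation theorem for "Probing", Langford and Zadrozny's reduction from class probability estimation to binary classification. Viewed as a function of the true class probability, the average regret of the classifiers is a parabola with its vertex at the Probing prediction. Regret is never negative, and this gives the theorem with its original constant. The proof uses no worst-case analysis, rearrangement lemma or case distinction.

## 1 Introduction

**Background.** Probing [2] trains one classifier for each threshold $p \in (0,1)$. Each is meant to decide whether the probability of class 1 exceeds its threshold, and the fraction answering "yes" is the probability estimate. The main theorem of [2] bounds the squared error of this estimate by the average *regret* of the classifiers, that is, their loss in excess of the best achievable.

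**The Problem.** Separately trained classifiers can contradict each other. One may place the probability above 0.7 while another places it below 0.3. A proof has to cover every pattern of answers, and the usual approach is to show that some particular pattern is the worst.

**Solution Sketch.** We hold the answers fixed and vary the true probability $q$. Twice the average regret then has the form $(q-\hat p)^2+K$, where $\hat p$ is the Probing estimate and $K$ does not depend on $q$. Regret is nonnegative for every $q$, including $q=\hat p$. Hence $K\ge 0$, which is the bound.

## 2 Related Work

Three lines of earlier work bear on the theorem.

**Worst-Case Errors.** Langford and Zadrozny [2] express the regret through disagreements with the Bayes classifiers. They argue that an adversary should put all errors on one side of the true probability, then that these errors should fill an interval adjacent to it, and finally integrate over that interval. Our proof removes both exchange arguments and never locates the errors. Tasche [8, Section 4] restates the theorem in measure-theoretic terms and supplies a rigorous proof. We have not been able to consult the text of that proof, so we make no line-by-line comparison with it.

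**Rearrangement.** For the analogous theorem on quantiles, Langford, Oliveira and Zadrozny [1] need only one extremal step: among answers with a given average, the sorted ones cost least. They then compare the sorted answers with the optimal ones. This is the closest argument we know, and it carries over to Probing. Its extremal step is a case of Steffensen's inequality [7], or of the bathtub principle [3, Theorem 1.14].

Our inequality $K\ge0$ is also such a case, and the sign condition behind it is the one used in textbook proofs of these principles and of the Neyman–Pearson lemma. We claim no novelty for the inequality itself. The simplification comes from seeing that $K$ is the same regret function evaluated at a second point. One computation therefore does both jobs, and there is no extremal lemma left to state, cite or prove.

**Integral Representations.** Squared error is an average of cost-weighted classification losses. This goes back to Shuford, Albert and Massengill [6] and Schervish [5]; see also Reid and Williamson [4]. The representation applies to classifiers obtained by thresholding a single estimate, and is the case $K=0$ of equation (2) below. Probing must also handle classifiers that are not of this form.

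None of these results is used in our proof. Section 3 gives the definitions, and Section 4 proves the theorem.

## 3 The Probing Reduction

Let $D$ be a distribution on $\mathcal X\times\{0,1\}$, with class priors $D(0)$ and $D(1)$. Write $\eta(x)=D(1|x)$.

**Learning.** A threshold $p\in(0,1)$ corresponds to the weight $w=(1-p)/p$, so that $p=1/(1+w)$. Positive examples get weight $w_1=w$ and negative examples get weight $w_0=1$. The importance weighted loss of a classifier $c:\mathcal X\to\{0,1\}$ is

$$l_w(c)=\frac1{Z_w}E_{(x,y)\sim D}\,w_y\,I(c(x)\ne y),\qquad Z_w=D(0)+wD(1).$$

Let $c_p$ be the classifier learned for this loss (written $c_w$ in [2]). Its regret is

$$\operatorname{reg}(p)=l_w(c_p)-\min_c l_w(c),$$

where the minimum is over all measurable classifiers. The learned classifiers are arbitrary, provided $c_p(x)$ is jointly measurable in $(p,x)$.

**Prediction.** Probing sorts the answers at $x$ so that the ones occupy the lowest thresholds, and reports the point where the ones end. The theorem of [2] concerns uniformly distributed thresholds without discretization, for which this point is

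$$\hat p(x)=\int_0^1c_p(x)\,dp .$$

## 4 Analysis of the Probing Reduction

The following is Theorem 2 of [2].

**Theorem 1 (Probing Error Transformation)** *For every $D$ and every family of classifiers with average regret $\epsilon=\int_0^1\operatorname{reg}(p)\,dp$,*

$$E_{x\sim D}\,(\eta(x)-\hat p(x))^2\le2\max\{D(0),D(1)\}\,\epsilon .$$

**Proof:** Write $a_+=\max\{a,0\}$, and for $q\in[0,1]$ define

$$r_p(q,x)=(q-p)_+-(q-p)\,c_p(x).$$

This is nonnegative because $c_p(x)\in\{0,1\}$.

At $q=\eta(x)$ it measures the regret. Indeed, $p\,w_y\,I(b\ne y)=(1-p)y-(y-p)b$ for all $b,y\in\{0,1\}$, so

$$pZ_w\,l_w(c)=(1-p)D(1)-E_x[(\eta(x)-p)\,c(x)].$$

The maximum of the last expectation over $c$ is $E_x(\eta(x)-p)_+$. Hence

$$E_x\,r_p(\eta(x),x)=pZ_w\operatorname{reg}(p)\le\max\{D(0),D(1)\}\operatorname{reg}(p),\tag{1}$$

since $pZ_w=pD(0)+(1-p)D(1)$.

Now integrate the definition of $r_p$ and complete the square:

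$$2\int_0^1r_p(q,x)\,dp\;=\;q^2-2q\,\hat p(x)+2\int_0^1p\,c_p(x)\,dp\;=\;(q-\hat p(x))^2+K(x),\tag{2}$$

where $K(x)$ does not depend on $q$. Taking $q=\hat p(x)$ shows that $K(x)\ge0$. Taking $q=\eta(x)$ then gives

$$(\eta(x)-\hat p(x))^2\le2\int_0^1r_p(\eta(x),x)\,dp .$$

Average over $x$, exchange the two integrals (the integrand is nonnegative), and apply (1). ∎

The proof is complete. The subsections below record some further consequences of the same computation.

### 4.1 The squared error metric for classification

For a label $y\in\{0,1\}$ we have $r_p(y,x)=p\,w_y\,I(c_p(x)\ne y)$. Taking $q=y$ in (2) therefore gives

$$(y-\hat p(x))^2\le2\int_0^1p\,w_y\,I(c_p(x)\ne y)\,dp .$$

So the weighted classification errors bound the observable squared error on each individual example.

### 4.2 The slack in the bound

Draw two independent uniform thresholds, and call the smaller $s$ and the larger $t$. Then $t$ has density $2p$, and $E[c_s(x)c_t(x)]=\hat p(x)^2$ because the product does not depend on the order. By (2),

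$$K(x)=E[c_t(x)]-E[c_s(x)c_t(x)]=\Pr\big(c_s(x)=0,\ c_t(x)=1\big).$$

Thus $K(x)$ is the probability that two random classifiers contradict each other at $x$, which can be estimated without labels.

For balanced classes, $pZ_w=1/2$ and (1) is an equality, so

$$E_x(\eta(x)-\hat p(x))^2=\epsilon-E_xK(x).$$

In this case every family without contradictions attains the bound. In particular, the factor 2 in Theorem 1 cannot be lowered.

### 4.3 Implications for discretization

Divide $[0,1]$ into $n$ intervals of length $d=1/n$, and train classifiers only at $p=d,2d,\dots,(n-1)d$. If $k$ of them answer 1 at $x$, predict the midpoint $\hat p_d(x)=(k+\frac12)d$.

For $q\in[jd,(j+1)d]$, let $m(q)=(j+\frac12)d$. Then

$$2d\sum_{i=1}^{n-1}(q-id)_+=2djq-d^2j(j+1)=q^2-dq-(q-m(q))^2+\frac{d^2}4 .$$

Since $2dk=2\hat p_d(x)-d$, the counterpart of (2) is

$$2d\sum_{i=1}^{n-1}r_{id}(q,x)=(q-\hat p_d(x))^2-(q-m(q))^2+K_d(x),$$

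with $K_d(x)$ independent of $q$. Both squares vanish at $q=\hat p_d(x)$, so $K_d(x)\ge0$. Taking $q=\eta(x)$ and using (1) and $|q-m(q)|\le d/2$ gives

$$E_x(\eta(x)-\hat p_d(x))^2\le2\max\{D(0),D(1)\}\;d\sum_{i=1}^{n-1}\operatorname{reg}(id)+\frac{d^2}4 .$$

Langford and Zadrozny allow $d+d^2/4$ for discretization. On a uniform grid, with regret measured on the classifiers actually trained, $d^2/4$ suffices.

## 5 Discussion

Apart from bounding the normalization constant, the only inequality behind the Probing theorem is that regret is nonnegative. Applied in the hypothetical situation where the estimate is correct, it handles all patterns of classifier errors at once. The proof also explains the prediction rule: by (2), the fraction of positive answers is the probability under which those answers have the least average regret.
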